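\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Derivative reproducing properties in RKHS\\ from the pure derivatives of the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

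\begin{abstract}
La propriété reproduisante pour les dérivées d'ordre $m$ s'obtient d'ordinaire à partir des dérivées croisées du noyau $K$. Nous déterminons ce qu'il en reste lorsque seuls $K$ et la dérivée pure $\Delta_x^mK$ sont supposés continus. La limite double du critère de Loève existe alors dans $[0,+\infty]$ en tout point de la diagonale, et la propriété reproduisante vaut exactement là où elle est finie. Les fonctions ainsi obtenues sont exactement les fonctions positives ou nulles, semi-continues inférieurement, dont l'oscillation inférieure tend vers zéro. Les ensembles exceptionnels sont exactement les $G_\delta$ de mesure nulle.
\end{abstract}

\begin{abstract}
The reproducing property for derivatives of order $m$ is usually obtained from the cross derivatives of the kernel $K$. We determine what remains of it when only $K$ and the pure derivative $\Delta_x^mK$ are assumed continuous. The double limit of the Loève criterion then exists in $[0,+\infty]$ at every point of the diagonal, and the reproducing property holds exactly where it is finite. The functions obtained in this way are exactly the nonnegative lower semicontinuous functions of vanishing lower oscillation. The exceptional sets are exactly the $G_\delta$ sets of measure zero.
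\end{abstract}

\section*{Introduction}
When derivatives are observed, kernel regression minimizes a criterion such as
$$ \sum_{i=1}^n \big(\partial^{\alpha} f(x_i)-y_i\big)^2+\lambda\Vert f\Vert^2 $$
over a reproducing kernel Hilbert space (RKHS) $\HS$ with kernel $K$. The representer theorem turns this into a linear system, provided that each data point $x$ satisfies
\begin{equation}\label{eq:rep}
\partial_x^\alpha K(x,\cdot)\in\HS \qquad\text{and}\qquad \forall f\in\HS,\quad \partial^\alpha f(x)=\langle f,\partial_x^\alpha K(x,\cdot)\rangle .
\end{equation}

For the first derivative on the line, the classical hypothesis is that $K$ is of class $C^2$ \cite{Zhou}. It has two halves: the continuity of the cross derivative $\partial_x\partial_yK$, and the continuity of the pure derivative $\partial_x^2K$. El-Boukkouri, Garnier and Roustant \cite{EGR} keep the first half and deduce \eqref{eq:rep} from the Loève criterion. Their Example~1 shows that the second half may fail. We ask the opposite question. \emph{What becomes of the Loève criterion, and of \eqref{eq:rep}, if only the pure derivative is kept?}

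For a general function, continuous pure derivatives do not give a bounded cross derivative \cite{dLM}. Calder\'on--Zygmund theory provides one almost everywhere in the plane, but the Loève criterion is read on the diagonal, which is a null set. There the cross difference quotients can diverge almost everywhere (Example~\ref{ex:indefinite}). For positive semidefinite kernels the situation is different, and we describe it completely. We work in any dimension and at any order $m$, the pure derivative being $\Delta_x^mK$.

Firstly, we prove that the Loève limit exists at every point, possibly with the value $+\infty$. It defines a function $q_K$, which for $m=1$ is the total variance of the gradient of a random field with covariance $K$. Property \eqref{eq:rep} holds for all $|\alpha|=m$ exactly where $q_K$ is finite. Moreover $q_K$ has \emph{vanishing lower oscillation}: on small balls, its mean is close to its infimum. It follows that $e^{\lambda q_K}$ is locally integrable for every $\lambda$ (Theorem~\ref{thm:direct}).

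Secondly, we prove that there is no other constraint. Every nonnegative lower semicontinuous function of vanishing lower oscillation is equal, at every point, to some $q_K$ (Theorem~\ref{thm:converse}). We deduce that the possible failure sets of \eqref{eq:rep} are the $G_\delta$ sets of measure zero (Theorem~\ref{thm:sets}). In particular, a kernel on the line can have continuous derivatives $\partial_x^2K$ and $\partial_y^2K$ while \eqref{eq:rep} fails on a dense set.

\section{Reproducing property from pure derivatives}
The usual sufficient conditions for \eqref{eq:rep} require continuous cross derivatives, either everywhere \cite{Zhou}, \cite[Cor.~4.36]{SC} or near the diagonal \cite{BPO,DC,EGR}. This is still the hypothesis in recent work, see \cite[Prop.~2.4]{FT} and \cite[Prop.~3.10]{Rad}. It can be replaced by the assumption that the functions of $\HS$ are already known to be differentiable \cite[Lemma~4]{Barp}. The criteria for Sobolev regularity of random fields in \cite{Sch,Hen} also bear on cross derivatives. Smoothness in a single variable has been used to estimate the eigenvalues of a kernel \cite{CH}, but we know of no earlier description of its effect on \eqref{eq:rep}.

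Throughout, $\X$ is a non-empty open subset of $\R^d$ and $m\geq1$. A kernel is a real, symmetric, positive semidefinite function, and $\Phi(x)=K(x,\cdot)\in\HS$ is its feature map. For scalar or Hilbert-valued functions we write
$$|\nabla^mf|^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\Vert\partial^\alpha f\Vert^2 .$$
A function of class $C^{m-1}$ is $m$ times differentiable at $x$ if its derivatives of order $m-1$ are differentiable at $x$. Balls are open, and $tB$ is the ball with the same center as $B$ and $t$ times its radius. The letters $c,C$ denote positive constants depending only on $d$ and $m$.

We denote by $\Gamma$ the standard fundamental solution of $\Delta^m$. On bounded sets, its derivatives of order at most $2m-1$ are $O(|x|^{1-d})$.

\subsection{Lower oscillation}
We start with a notion due to Coifman and Rochberg \cite{CR}. Its vanishing version was studied by Korey \cite{Kor}.

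\begin{definition}[Lower oscillation]
Let $\av_Bq$ be the mean of $q$ over a ball $B$, and set
$$\lo(q,B)=\av_Bq-\inf_Bq .$$
The class $\V(\X)$ consists of the lower semicontinuous, locally integrable functions $q:\X\to[0,+\infty]$ such that $\lo(q,B(x,r))\to0$ as $r\to0$, uniformly for $x$ in compact subsets of $\X$. The compactly supported elements of $\V(\R^d)$ form the class $\V_c$. For a function on $\R^d$ we set $\Vert q\Vert_*=\sup_B\lo(q,B)$.
\end{definition}

The lower oscillation is subadditive in $q$. It does not increase when $q$ is composed with a nondecreasing $1$-Lipschitz function. We will use three further facts.
\begin{itemize}
\item[(V1)] If $q\in\V(\X)$, then $q(x)=\lim_{r\to0}\inf_{B(x,r)}q=\lim_{r\to0}\av_{B(x,r)}q$ for all $x$. Hence two elements of $\V(\X)$ that agree almost everywhere are equal.
\item[(V2)] If $q\in\V_c$, then $\Vert q\Vert_*<\infty$, and $\int q\leq|B|\,\Vert q\Vert_*$ for every ball $B\supset\supp q$.
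\item[(V3)] If $q\in\V(\X)$ and $0\leq\chi\in C_c^\infty(\X)$, then $\chi q\in\V_c$, with the convention $0\cdot\infty=0$.
\end{itemize}
To check (V3), let $B$ be a ball of small radius $r$ meeting $\supp\chi$. Iterating the inequality $\inf_Bq\leq\inf_{2B}q+2^d\lo(q,2B)$ gives $\inf_Bq=O(\log(1/r))$, uniformly in $B$. It remains to note that
$$\lo(\chi q,B)\leq\Vert\chi\Vert_\infty\lo(q,B)+2r\Vert\nabla\chi\Vert_\infty\inf_Bq .$$

The BMO seminorm of $q$ is at most $2\Vert q\Vert_*$. The John--Nirenberg inequality therefore takes the following form.

\begin{proposition}[John--Nirenberg, \cite{JN}]\label{prop:JN}
If $\Vert q\Vert_*\leq\eps$, then for every ball $B$ and every $t>0$,
$$\big|\{x\in B:\ q(x)\geq\inf\nolimits_Bq+t\}\big|\leq Ce^{-ct/\eps}|B| .$$
\end{proposition}

\begin{lemma}\label{lem:split}
Let $q\in\V_c$ and $\eps>0$. There is a continuous function $b$ such that $0\leq b\leq q$, $\Vert b\Vert_*\leq2\Vert q\Vert_*$ and $\Vert q-b\Vert_*\leq\eps$.
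\end{lemma}

\begin{proof}
Let $\omega(r)$ be the supremum of $\lo(q,B)$ over the balls of radius at most $r$, so that $\omega(r)\to0$ as $r\to0$. Set $a(x)=\av_{B(x,r)}q$ and $b=(a-\omega(r))_+$. Then $b$ is continuous and $0\leq b\leq q$. Since $a$ is an average of translates of $q$, we have $\Vert a\Vert_*\leq\Vert q\Vert_*$. Since $0\leq a-b\leq\omega(r)$, we get $\Vert b\Vert_*\leq2\Vert q\Vert_*$.

Let $z\in\R^d$ and $\mu=\inf_{B(z,2r)}q$. On $B(z,r)$ we have
$$\mu-\omega(r)\leq b\leq a\leq\mu+2^d\omega(2r).$$
Thus the oscillation of $b$ on $B(z,r)$ is at most $C\omega(2r)$. So is the mean of $q-b$ on this ball, because the mean of $q$ is $a(z)$. The first bound gives $\lo(q-b,B)\leq C\omega(2r)$ when $B$ has radius at most $r$. A ball of radius $\rho>r$ is covered by $C(\rho/r)^d$ balls of radius $r$, and the second bound gives $\lo(q-b,B)\leq\av_B(q-b)\leq C\omega(2r)$. We conclude by taking $r$ small.
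\end{proof}

\subsection{Main result}
\begin{definition}
The class $\KK_m(\X)$ consists of the continuous kernels $K$ for which there is a continuous function $R$ on $\X\times\X$ such that, for each $y\in\X$, $\Delta^mK(\cdot,y)=R(\cdot,y)$ in the sense of distributions. We write $R=\Delta_x^mK$.
\end{definition}

For $d=1$, this means that $K$ is continuous and that $\partial_x^{2m}K$ exists and is continuous.

For $h\neq0$, let $D_{h,i}f(x)=(f(x+he_i)-f(x))/h$ and $L_h^\alpha=\prod_iD_{h,i}^{\alpha_i}$. These are combinations of composition operators, as in \cite{EGR}. Applying $L_h^\alpha$ to the first variable of $K$ and $L_{h'}^\alpha$ to the second, we obtain on the diagonal
$$\Lambda^\alpha_{h,h'}(x)=\langle L_h^\alpha\Phi(x),L_{h'}^\alpha\Phi(x)\rangle .$$
The Loève criterion \cite[Prop.~1]{EGR} says that a family $(g_h)$ converges in a Hilbert space if and only if $\langle g_h,g_{h'}\rangle$ has a finite limit as $(h,h')\to(0,0)$.

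\begin{theorem}\label{thm:direct}
Let $K\in\KK_m(\X)$, with RKHS $\HS$. Then $\HS\subset C^{m-1}(\X)$, and the following hold.
\begin{itemize}
\item[(a)] For all $x\in\X$ and $|\alpha|=m$, the limit $q_K^\alpha(x)=\lim_{(h,h')\to(0,0)}\Lambda^\alpha_{h,h'}(x)$ exists in $[0,+\infty]$. The function
$$q_K=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,q_K^\alpha$$
belongs to $\V(\X)$.
\item[(b)] We have $q_K(x)<\infty$ if and only if every $f\in\HS$ is $m$ times differentiable at $x$. In that case \eqref{eq:rep} holds at $x$ for all $|\alpha|=m$, and $\Vert\partial_x^\alpha K(x,\cdot)\Vert^2=q^\alpha_K(x)$.
\item[(c)] For every $\lambda>0$, the function $e^{\lambda q_K}$ is locally integrable. In particular \eqref{eq:rep} holds almost everywhere, and $\exp(\lambda|\nabla^mf|^2)$ is locally integrable for all $f\in\HS$.
\end{itemize}
\end{theorem}

Statement (a) is reminiscent of the lower oscillation bounds for squares of Littlewood--Paley functions \cite{Leck,MY}. Here no orthogonality is built into the definition of $q_K$. The point is that the pure derivative forces the different scales of $\Phi$ to be almost orthogonal in $\HS$.

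For a Schwartz function $\xi$, write $\xi_j=2^{jd}\xi(2^j\cdot)$. Fix once and for all a real Schwartz function $\varphi$ whose Fourier transform equals $1$ near the origin. For a continuous, compactly supported map $\Phi:\R^d\to\HS$, set
$$S_n=\varphi_n*\Phi,\qquad \Phi_0=S_0,\qquad \Phi_j=S_j-S_{j-1}\quad(j\geq1).$$
Then $S_n\to\Phi$ uniformly.

\begin{lemma}\label{lem:orth}
Suppose that $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ belongs to $\KK_m(\R^d)$. There is a nonincreasing sequence $\eps_j\to0$, with $\eps_{j+1}\geq2^{-1/2}\eps_j$, such that for all $x,y$, all $j,k\geq0$ and all $|\beta|,|\gamma|\leq2m$,
\begin{equation}\label{eq:orth}
|\langle\partial^\beta\Phi_j(x),\partial^\gamma\Phi_k(y)\rangle|\leq C\eps_{\max(j,k)}\,2^{j|\beta|+k|\gamma|-2m\max(j,k)} .
\end{equation}
Moreover, for $N\geq n$ and $W=S_N-S_n$,
\begin{equation}\label{eq:top}
|\langle\Delta^mW(x),W(x)\rangle|\leq C\eps_n .
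\end{equation}
\end{lemma}

\begin{proof}
The function $R=\Delta_x^mK$ has compact support. Let $\omega_R$ be its modulus of continuity. The numbers $\eps_j'=\int(1+|z|)^{-d-1}\omega_R(2^{-j}|z|)\,dz$ decrease to $0$. The sequence
$$\eps_j=2^{-j/2}\Vert K\Vert_\infty+\max_{0\leq i\leq j}2^{(i-j)/2}\eps_i'$$
has the stated properties. For each Schwartz function $\xi$,
\begin{equation}\label{eq:mod}
\int|\xi_j(x-s)|\,|R(s,t)-R(x,t)|\,ds\leq C_\xi\,\eps_j .
\end{equation}

The case $j=k=0$ of \eqref{eq:orth} follows from $\Vert K\Vert_\infty\leq\eps_0$. By symmetry we may now suppose $j\geq\max(k,1)$. The Fourier transform of $\varphi-\varphi_{-1}$ vanishes near the origin, so $\varphi-\varphi_{-1}=\Delta^m\zeta$ for a Schwartz function $\zeta$ of integral zero. Write $\Phi_k=\xi_k*\Phi$, where $\xi$ is $\varphi$ or $\varphi-\varphi_{-1}$. Moving $\Delta^m$ onto $K$, we find
$$\langle\partial^\beta\Phi_j(x),\partial^\gamma\Phi_k(y)\rangle
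=2^{j|\beta|+k|\gamma|-2mj}\iint(\partial^\beta\zeta)_j(x-s)\,(\partial^\gamma\xi)_k(y-t)\,R(s,t)\,ds\,dt .$$
Since $\partial^\beta\zeta$ has integral zero, we may replace $R(s,t)$ by $R(s,t)-R(x,t)$, and \eqref{eq:mod} gives \eqref{eq:orth}. In the same way,
$$\langle\Delta^mW(x),W(x)\rangle=\iint(\varphi_N-\varphi_n)(x-s)\,(\varphi_N-\varphi_n)(x-t)\,\big(R(s,t)-R(x,t)\big)\,ds\,dt ,$$
and \eqref{eq:mod} gives \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
\emph{Localization.} For open sets $U\Subset U'\Subset\X$ we have the interior estimate
$$\Vert f\Vert_{C^{2m-1}(U)}\leq C_{U,U'}\big(\Vert f\Vert_{L^\infty(U')}+\Vert\Delta^mf\Vert_{L^\infty(U')}\big).$$
Indeed, on $U'$ the function $f$ is the sum of $\Gamma*(\mathbf 1_{U'}\Delta^mf)$ and a polyharmonic function. Applied to $K(\cdot,y)$ and to $K(\cdot,y)-K(\cdot,y')$, the estimate shows that $\partial_x^\beta K$ is jointly continuous for $|\beta|\leq2m-1$. By the Leibniz rule, $\chi(x)\chi(y)K(x,y)$ belongs to $\KK_m(\R^d)$ for all $\chi\in C_c^\infty(\X)$.

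The assertions are local statements about $\Phi$ and the functions $f=\langle f,\Phi(\cdot)\rangle$. We may therefore replace $\Phi$ by $\chi\Phi$ and use Lemma~\ref{lem:orth}. From \eqref{eq:orth} we get
\begin{equation}\label{eq:size}
\Vert\partial^\beta\Phi_j(x)\Vert\leq C\sqrt{\eps_j}\,2^{j(|\beta|-m)} .
\end{equation}
Hence $\Phi$ is of class $C^{m-1}$, and so is every $f\in\HS$.

\emph{Existence of the limit.} Let $|\alpha|=m$, and set
$$P_n^\alpha(x,y)=\langle\partial^\alpha S_n(x),\partial^\alpha S_n(y)\rangle,\qquad q_n^\alpha(x)=P_n^\alpha(x,x),\qquad q_n=|\nabla^mS_n|^2 .$$
Summing \eqref{eq:orth} over $j,k\leq n$ gives
\begin{equation}\label{eq:lip}
|\nabla P_n^\alpha|\leq C\sum_{j,k\leq n}\eps_j2^j2^{-m|j-k|}\leq C\eps_n2^n .
\end{equation}
Summing it over $k\leq n<j\leq N$ gives $|\langle\partial^\alpha(S_N-S_n)(x),\partial^\alpha S_n(x)\rangle|\leq C\eps_n$. We thus have an approximate Pythagorean identity:
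\begin{equation}\label{eq:pyth}
\big|\,q_N^\alpha(x)-q_n^\alpha(x)-\Vert\partial^\alpha(S_N-S_n)(x)\Vert^2\big|\leq C\eps_n\qquad(N\geq n).
\end{equation}
In particular $\liminf_Nq_N^\alpha\geq q_n^\alpha-C\eps_n$ for all $n$. Therefore $q_n^\alpha$ converges at every point to the lower semicontinuous function $\sup_n(q_n^\alpha-C\eps_n)$, with values in $[0,+\infty]$.

We now identify this function with $q_K^\alpha$. By symmetry, suppose $|h'|\leq|h|$, and let $2^{-n-1}<|h|\leq2^{-n}$. For smooth $g$, the quantity $L_h^\alpha g(x)$ is an average of values of $\partial^\alpha g$ within distance $m|h|$ of $x$. It is also a combination of values of $g$ with total weight at most $C2^{mn}$. Using either description for $L_h^\alpha$ and the first for $L_{h'}^\alpha$, we deduce from \eqref{eq:orth} that
$$|\langle L_h^\alpha\Phi_j(x),L_{h'}^\alpha\Phi_k(x)\rangle|\leq C\eps_{\max(j,k)}\,2^{-m|j-k|}\min\big(1,2^{m(n-j)}\big).$$
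The terms with $\max(j,k)>n$ add up to $O(\eps_n)$. The others add up to an average of values of $P_n^\alpha$ within distance $C2^{-n}$ of $(x,x)$. By \eqref{eq:lip},
$$|\Lambda^\alpha_{h,h'}(x)-q_n^\alpha(x)|\leq C\eps_n .$$
Thus $q_K^\alpha$ exists and equals $\lim_nq_n^\alpha$.

\emph{Lower oscillation.} Let $B$ be a ball with radius in $(2^{-n-1},2^{-n}]$. Choose $0\leq\theta\in C_c^\infty(2B)$, equal to $1$ on $B$, with $|\partial^\gamma\theta|\leq C2^{n|\gamma|}$ for $|\gamma|\leq m$. With $W=S_N-S_n$, integration by parts gives
$$\int\theta\,|\nabla^mW|^2=(-1)^m\sum_{|\alpha|=m}\frac{m!}{\alpha!}\sum_{\gamma\leq\alpha}\binom\alpha\gamma\int\partial^\gamma\theta\,\langle\partial^{2\alpha-\gamma}W,W\rangle .$$
The terms with $\gamma=0$ add up to $(-1)^m\int\theta\langle\Delta^mW,W\rangle$, which is controlled by \eqref{eq:top}. For $\gamma\neq0$, \eqref{eq:orth} gives
$$|\langle\partial^{2\alpha-\gamma}W,W\rangle|\leq C\eps_n\sum_{j,k>n}2^{-|\gamma|\max(j,k)}\leq C\eps_n2^{-n|\gamma|}.$$
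Hence $\av_B|\nabla^mW|^2\leq C\eps_n$, and \eqref{eq:pyth} yields $\av_Bq_N\leq\av_Bq_n+C\eps_n$. We let $N\to\infty$ by Fatou's lemma. We also know that $q_K\geq q_n-C\eps_n$, and by \eqref{eq:lip} the oscillation of $q_n$ on $B$ is at most $C\eps_n$. Altogether, for all $x\in B$,
\begin{equation}\label{eq:twosided}
q_n(x)-C\eps_n\leq\inf_Bq_K\leq\av_Bq_K\leq q_n(x)+C\eps_n .
\end{equation}
This proves (a).

\emph{Proof of (b).} Suppose $q_K(x)<\infty$. By \eqref{eq:pyth}, the sequence $\partial^\alpha S_n(x)$ converges in $\HS$ for each $|\alpha|=m$. Let $|\beta|=m-1$ and $2^{-n-1}<|z|\leq2^{-n}$. By \eqref{eq:size}, we have $\Vert\partial^\beta(\Phi-S_n)\Vert\leq C\sqrt{\eps_n}2^{-n}$, and the derivatives of $S_n$ of order $m+1$ are bounded by $C\sqrt{\eps_n}2^n$. Taylor's formula gives
$$\Big\Vert\partial^\beta\Phi(x+z)-\partial^\beta\Phi(x)-\sum_iz_i\,\partial_i\partial^\beta S_n(x)\Big\Vert\leq C\sqrt{\eps_n}\,|z| .$$
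So $\Phi$ is $m$ times differentiable at $x$, with $\partial^\alpha\Phi(x)=\lim_n\partial^\alpha S_n(x)$ and $\Vert\partial^\alpha\Phi(x)\Vert^2=q_K^\alpha(x)$. Each $f\in\HS$ is then $m$ times differentiable at $x$, and $\partial^\alpha f(x)=\langle f,\partial^\alpha\Phi(x)\rangle$. The choice $f=K(\cdot,y)$ identifies $\partial^\alpha\Phi(x)$ with $\partial_x^\alpha K(x,\cdot)$.

Conversely, suppose that every $f\in\HS$ is $m$ times differentiable at $x$. By the Taylor--Young formula, $\langle f,L^\alpha_{1/n}\Phi(x)\rangle=L^\alpha_{1/n}f(x)$ converges for each $f$. By the Banach--Steinhaus theorem, $\Lambda^\alpha_{1/n,1/n}(x)$ is bounded. Hence $q_K(x)<\infty$.

\emph{Proof of (c).} Let $0\leq\chi\in C_c^\infty(\X)$. By (V3) and Lemma~\ref{lem:split}, we can write $\chi q_K=b+p$ with $b$ bounded and $\Vert p\Vert_*\leq\eps$. If $\eps<c/\lambda$, Proposition~\ref{prop:JN} shows that $e^{\lambda p}$ is locally integrable. The last assertion follows from $|\nabla^mf|^2\leq\Vert f\Vert^2q_K$.
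\end{proof}

\begin{remark}
Let $d=m=1$. The iterated limit that defines $\partial_x\partial_yK(x,x)$ is in general a weaker notion than the double limit, as stressed in \cite[Remark~2]{EGR}. For $K\in\KK_1(\X)$ the inner limits exist, so the two coincide by (a). In this class, the existence of a finite cross derivative at the single point $(x,x)$ is therefore equivalent to \eqref{eq:rep} at $x$.
\end{remark}

\begin{remark}
If $q_K$ is finite and continuous, \eqref{eq:twosided} and \eqref{eq:pyth} show that $\nabla^mS_n$ converges locally uniformly, so that $\Phi$ is of class $C^m$. Now let $m=1$ and $v(x)=K(x,x)$. By \eqref{eq:twosided}, $q_n\to q_K$ locally in $L^1$. Passing to the limit in $\Delta\Vert S_n\Vert^2=2q_n+2\langle\Delta S_n,S_n\rangle$, we get
$$\Delta v=2q_K+2R(x,x)$$
in the sense of distributions. By (V1), $q_K$ is continuous as soon as $v$ is $C^2$. On the line, a kernel is thus of class $C^2$ if and only if it belongs to $\KK_1$ and its variance $v$ is of class $C^2$.
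\end{remark}

The following example shows that symmetry cannot replace positive semidefiniteness.

\begin{example}[Symmetric function with almost no Loève limit]\label{ex:indefinite}
Let $\phi\in C_c^\infty(\R)$ be even and equal to $\cosh$ near $0$. Set
$$g(x,y)=\cos(x+y)\,\phi(x-y),\qquad Z(x,y)=\sum_{j\geq1}j^{-1/2}4^{-j}g(2^jx,2^jy).$$
The function $\partial_x^2g$ is Lipschitz, vanishes on the diagonal, and is supported in a strip around it. Hence $\sum_j|(\partial_x^2g)(2^jx,2^jy)|$ is bounded. Since $j^{-1/2}\to0$, the series for $\partial_x^2Z$ converges uniformly, and $\partial_x^2Z$ is continuous. On the other hand, $\partial_x\partial_yg(x,x)=-2\cos2x$. The cross difference quotient of $Z$ at $(x,x)$, with both steps equal to $2^{-n}$, is therefore
$$-2\sum_{j\leq n}j^{-1/2}\cos(2^{j+1}x)+O\Big(\sum_jj^{-1/2}2^{-|j-n|}\Big).$$
The error tends to $0$. The main term diverges for almost every $x$, as does any lacunary series whose coefficients are not square summable \cite[Ch.~V, \S6]{Zyg}.
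\end{example}

\section{Kernels with a Prescribed Diagonal}
We now show that Theorem~\ref{thm:direct}(a) contains everything that can be said about $q_K$.

\begin{theorem}\label{thm:converse}
For every $q\in\V(\X)$ there exists $K\in\KK_m(\X)$ such that $q_K(x)=q(x)$ for all $x\in\X$. Consequently,
$$\{q_K:\ K\in\KK_m(\X)\}=\V(\X).$$
\end{theorem}

The kernel will be a sum of smooth kernels of rank one. For a finite family $\Psi$ of functions in $C_c^\infty(\R^d)$, write
$$K_\Psi(x,y)=\sum_{\psi\in\Psi}\psi(x)\psi(y),\qquad q_\Psi=\sum_{\psi\in\Psi}|\nabla^m\psi|^2 .$$
We build $q_\Psi$ from generations of bumps attached to the level sets of $q$, as is classical for BMO functions \cite{GJ}. The difficulty is that the generations must pile up in $q_\Psi$ without piling up in $\Delta_x^mK_\Psi$. We would like each bump to be polyharmonic wherever later generations live. For $d\geq2$, unique continuation can make this incompatible with compact support. The next lemma obtains geometric decay of $\Delta^m\psi$ instead, which is enough.

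\begin{lemma}\label{lem:bump}
There is $\delta\in(0,1)$, depending only on $d$ and $m$, with the following property. Let $F_0=\R^d$, and let $F_1\supset F_2\supset\cdots$ be compact sets, empty from some index on, with $|F_k|<\delta^k$ for $k\geq1$. Then there exists $u\in C_c^\infty(B(0,3))$ such that
\begin{itemize}
\item[(i)] $|\nabla^mu|\geq1$ on $B(0,1)$;
\item[(ii)] $|\Delta^mu|\leq C2^{-k}$ on $F_k$, for all $k\geq0$;
\item[(iii)] $u$ and $|\nabla^mu|^2$ are bounded by $C$, and $|\nabla^mu|^2$ is $\frac12$-Hölder with constant $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $u_0\in C_c^\infty(B(0,2))$ equal to $2x_1^m$ on $B(0,1)$, and let $g_0=\Delta^mu_0$. Set $r_k=3-2^{-k}$. For $k\geq1$, choose $\eta_k\in C_c^\infty(B(0,r_k))$ equal to $1$ on $B(0,r_{k-1})$, with $\Vert\eta_k\Vert_{C^{2m}}\leq C4^{mk}$. Choose also $\theta_k\in C_c^\infty(\R^d)$ with $0\leq\theta_k\leq1$, equal to $1$ on $F_k$, and with $|\supp\theta_k|<\delta^k$. We take $\theta_k=0$ if $F_k$ is empty. Define recursively
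$$w_k=\eta_k\cdot\big(\Gamma*(\theta_kg_{k-1})\big),\qquad g_k=\theta_kg_{k-1}-\Delta^mw_k .$$
These functions are smooth, are supported in $B(0,r_k)$, and vanish identically for large $k$.

Since $\eta_k=1$ on $\supp g_{k-1}$, the term of $\Delta^mw_k$ in which no derivative falls on $\eta_k$ equals $\theta_kg_{k-1}$. So $g_k$ involves only derivatives of $\Gamma*(\theta_kg_{k-1})$ of order at most $2m-1$. For every measurable set $G$ we have $\int_G|x-y|^{1-d}dy\leq C|G|^{1/d}$. Hence
$$\Vert w_k\Vert_{C^{2m-1}}+\Vert g_k\Vert_\infty\leq C(4^m\delta^{1/d})^k\Vert g_{k-1}\Vert_\infty\leq\kappa\Vert g_{k-1}\Vert_\infty ,$$
where $\kappa\leq\frac12$ can be made as small as we wish by the choice of $\delta$.

Let $u=u_0-\sum_kw_k$. Then $\Vert u-u_0\Vert_{C^{2m-1}}\leq2\kappa\Vert g_0\Vert_\infty$. As $m\leq2m-1$ and $|\nabla^mu_0|\geq2$ on $B(0,1)$, this gives (i) for small $\kappa$. Next,
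$$\Delta^mu=g_0-\sum_{k\geq1}(\theta_kg_{k-1}-g_k)=\sum_{k\geq1}(1-\theta_k)g_{k-1} .$$
On $F_l$ the terms with $k\leq l$ vanish, and the others add up to at most $2\kappa^l\Vert g_0\Vert_\infty$. This is (ii). Finally, the Calder\'on--Zygmund inequality and (ii) bound $u$ in $W^{2m,2d}$. Morrey's inequality then bounds it in $C^{2m-1,1/2}$, which gives (iii).
\end{proof}

\begin{lemma}\label{lem:approx}
Let $b\geq0$ be continuous with compact support, and let $\eps>0$. There is a finite family $\Psi$ in $C_c^\infty(\{b>0\})$ such that
$$b-\eps\leq q_\Psi\leq b\qquad\text{and}\qquad\Vert\Delta_x^mK_\Psi\Vert_\infty\leq C\Vert b\Vert_* .$$
\end{lemma}

\begin{proof}
If $\Vert b\Vert_*=0$, then $b=0$ and we take the empty family. Otherwise we may suppose $\Vert b\Vert_*=1$, by homogeneity.

\emph{Level sets.} Fix $0<\tau\leq4^{-d}$ such that $\tau^k|B(0,6)|<\delta^k$ for all $k\geq1$. For a constant $A$ and $j\geq0$, let
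$$U_j=\{b>jA\},\qquad F_j=\{b\geq jA\},\qquad d_j(x)=\dist(x,\R^d\setminus U_j).$$
The sets $F_j$ are compact for $j\geq1$ and empty for large $j$, and $F_{j+1}\subset U_j\subset F_j$. If $x\in U_j$, the infimum of $b$ on $B(x,d_j(x))$ is $jA$. By Proposition~\ref{prop:JN}, we can fix $A$, depending only on $d$ and $m$, so that
\begin{equation}\label{eq:sparse}
|F_{j+k}\cap B(x,d_j(x))|\leq\tau^k|B(x,d_j(x))|\qquad(x\in U_j,\ k\geq1).
\end{equation}
For $k=1$ the set on the left contains $B(x,d_{j+1}(x))$. Therefore
\begin{equation}\label{eq:scales}
d_{j+1}\leq d_j/4\quad\text{on }\R^d .
\end{equation}

\emph{Bumps.} Cover $F_{j+1}$ by finitely many balls $B(z,d_j(z)/18)$ with $z\in F_{j+1}$. Vitali's covering lemma gives a finite family $\BB_j$ of balls $B=B(z_B,\rho_B)$, with $z_B\in F_{j+1}$ and $\rho_B=d_j(z_B)/6$, which covers $F_{j+1}$ and is such that the balls $\frac13B$ are disjoint. For $B\in\BB_j$ we have $3B\subset U_j$, and
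\begin{equation}\label{eq:whitney}
d_j(x)/9\leq\rho_B\leq d_j(x)/3\qquad(x\in3B).
\end{equation}
Comparing volumes, we see that each point lies in at most $C$ of the balls $3B$, $B\in\BB_j$.

Let $B\in\BB_j$. By \eqref{eq:sparse}, Lemma~\ref{lem:bump} applies to the sets $\rho_B^{-1}\big((F_{j+k}\cap\overline{3B})-z_B\big)$, $k\geq1$. With the resulting function $u$, set
$$\psi_B(x)=\rho_B^m\,u\big((x-z_B)/\rho_B\big).$$
Then $\psi_B\in C_c^\infty(3B)$. The function $|\nabla^m\psi_B|^2$ is at least $1$ on $B$, is bounded by $C$, and is $\frac12$-Hölder with constant $C\rho_B^{-1/2}$. Furthermore,
\begin{equation}\label{eq:decay}
|\Delta^m\psi_B(x)\,\psi_B(y)|\leq C2^{-k}\qquad(x\in F_{j+k},\ y\in\R^d,\ k\geq0).
\end{equation}

\emph{Selection.} Using all these bumps would reproduce the large values of $b$ only up to a factor. To get a bounded additive error, we use a bump only where the previous generations have fallen behind. Consider first arbitrary subfamilies $\BB_i'\subset\BB_i$, and set
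$$s_i=\sum_{B\in\BB_i'}|\nabla^m\psi_B|^2,\qquad\Sigma_j=\sum_{i<j}s_i .$$
By bounded overlap, $0\leq s_i\leq C_1$. Let $i<j$, $B\in\BB_j$ and $x\in3B$. By \eqref{eq:scales}, $|x-z_B|\leq4^{i-j}d_i(z_B)/2$, so that $d_i(x)\geq d_i(z_B)/2$. At most $C$ balls $B'\in\BB_i$ are such that $3B'$ contains $x$ or $z_B$. By \eqref{eq:whitney}, each of them has radius at least $d_i(z_B)/18$. The Hölder bound gives $|s_i(x)-s_i(z_B)|\leq C2^{i-j}$. Summing over $i<j$, we obtain
\begin{equation}\label{eq:flat}
|\Sigma_j(x)-\Sigma_j(z_B)|\leq C_2\qquad(B\in\BB_j,\ x\in3B).
\end{equation}
The constants $C_1$ and $C_2$ depend only on $d$ and $m$, and not on the subfamilies. We may thus define recursively
$$\BB_j'=\{B\in\BB_j:\ \Sigma_j(z_B)\leq j-C_1-C_2\}.$$
With $C_3=C_1+2C_2+1$, we claim that for all $j\geq0$,
\begin{equation}\label{eq:track}
\Sigma_{j+1}\leq j\ \text{ on }\R^d,\qquad\qquad\Sigma_j\geq j-C_3\ \text{ on }F_j .
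\end{equation}

Both bounds are proved by induction, starting from $\Sigma_0=0$. If $x\in3B$ for some $B\in\BB_j'$, then \eqref{eq:flat} gives $\Sigma_{j+1}(x)\leq\Sigma_j(z_B)+C_2+C_1\leq j$. Otherwise $\Sigma_{j+1}(x)=\Sigma_j(x)\leq j$. This proves the first bound. For the second, let $x\in F_{j+1}$ and choose $B\in\BB_j$ containing $x$. If $B\in\BB_j'$, then $\Sigma_{j+1}(x)\geq\Sigma_j(x)+1\geq j+1-C_3$. If not, then
$$\Sigma_{j+1}(x)\geq\Sigma_j(z_B)-C_2>j-C_1-2C_2=j+1-C_3 .$$

Let $\Psi'$ consist of the functions $\sqrt A\,\psi_B$ for $B\in\BB_i'$, $i\geq0$. Given $x$, let $j$ be such that $jA\leq b(x)<(j+1)A$. Then $x\in F_j$, and $x\notin U_i$ for $i>j$. So $q_{\Psi'}(x)=A\Sigma_{j+1}(x)$, and \eqref{eq:track} gives
$$0\leq b(x)-q_{\Psi'}(x)\leq A(C_3+1).$$
By \eqref{eq:decay} and bounded overlap,
$$|\Delta_x^mK_{\Psi'}(x,y)|\leq CA\sum_{i\leq j}2^{i-j}\leq C .$$

\emph{Removing the bounded error.} For this we use fast spirals, as in Nash's construction \cite{Nash}. Let $b'=b-q_{\Psi'}$. A sufficiently fine mollification $a$ of $\sqrt{(b'-\eps/2)_+}$ satisfies $a^2\geq b'-3\eps/4$ everywhere and $a^2\leq b'-\eps/8$ on $\supp a$. In particular $a\in C_c^\infty(\{b>0\})$ and $a^2\leq C$. Let $\Psi''$ be the pair
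$$\lambda^{-m}a(x)\cos(\lambda x_1),\qquad\lambda^{-m}a(x)\sin(\lambda x_1).$$
Then $q_{\Psi''}$ vanishes outside $\supp a$, and uniformly as $\lambda\to\infty$,
$$q_{\Psi''}=a^2+O(\lambda^{-1}),\qquad\Delta_x^mK_{\Psi''}(x,y)=(-1)^ma(x)a(y)\cos\lambda(x_1-y_1)+O(\lambda^{-1}).$$
For large $\lambda$, the family formed by $\Psi'$ and $\Psi''$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Suppose first that $q\in\V_c$, and set $p_0=q$. Given $p_n\in\V_c$ with $p_n\leq q$, Lemma~\ref{lem:split} gives a continuous function $0\leq b_n\leq p_n$ with $\Vert b_n\Vert_*\leq2\Vert p_n\Vert_*$ and $\Vert p_n-b_n\Vert_*\leq2^{-n-2}$. Lemma~\ref{lem:approx} then gives a family $\Psi_n$, supported in $\supp q$, such that
$$0\leq b_n-q_{\Psi_n}\leq2^{-n-2},\qquad\Vert\Delta_x^mK_{\Psi_n}\Vert_\infty\leq C\Vert p_n\Vert_* .$$
The function $p_{n+1}=p_n-q_{\Psi_n}$ belongs to $\V_c$, and $\Vert p_{n+1}\Vert_*\leq2^{-n-1}$.

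The series $\sum_n\Vert\Delta_x^mK_{\Psi_n}\Vert_\infty$ converges. So does $\sum_n\Vert K_{\Psi_n}\Vert_\infty$, because $K_{\Psi_n}(\cdot,y)=\Gamma*\Delta^mK_{\Psi_n}(\cdot,y)$ and all supports lie in a fixed compact set. Thus $\sum_nK_{\Psi_n}$ belongs to $\KK_m(\R^d)$ and is supported in $\supp q\times\supp q$. By (V2), $\int p_n\to0$, so that $\sum_nq_{\Psi_n}=q$ almost everywhere.

For a general $q\in\V(\X)$, take a locally finite partition of unity $(\chi_i)$ in $C_c^\infty(\X)$. By (V3) the construction applies to each $\chi_iq$, and the resulting kernels have a locally finite sum on $\X\times\X$. We obtain $K\in\KK_m(\X)$ and countably many smooth functions $\psi_l$ such that
$$K(x,y)=\sum_l\psi_l(x)\psi_l(y)\ \text{ everywhere},\qquad\sum_l|\nabla^m\psi_l|^2=q\ \text{ almost everywhere}.$$
Now $\Lambda^\alpha_{h,h'}(x)=\sum_lL_h^\alpha\psi_l(x)\,L_{h'}^\alpha\psi_l(x)$. If $q_K(x)<\infty$, the Loève criterion shows that $(L_h^\alpha\psi_l(x))_l$ converges in $\ell^2$. Its limit can only be $(\partial^\alpha\psi_l(x))_l$, whence $q_K(x)=\sum_l|\nabla^m\psi_l(x)|^2$. By Theorem~\ref{thm:direct}, $q_K$ is finite almost everywhere and belongs to $\V(\X)$. So $q_K=q$ almost everywhere, and then everywhere by (V1).
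\end{proof}

\begin{remark}
For $d=1$, the kernels of Theorem~\ref{thm:converse} have jointly continuous derivatives up to order $2m$ in each variable taken alone. For $d\geq2$, the only derivative of order $2m$ that we control is $\Delta_x^mK$. Theorem~\ref{thm:direct} applies to the smaller class where all the $\partial_x^\beta K$, $|\beta|\leq2m$, are continuous, but we do not claim the converse in that class.
\end{remark}

\section{Exceptional Sets}
For $K\in\KK_m(\X)$, let $E_K=\{q_K=+\infty\}$. By Theorem~\ref{thm:direct}(b), this is the set of points where the reproducing property of order $m$ fails. For $m=1$, it is also the set where a centered random field with covariance $K$ is not differentiable in quadratic mean. To describe these sets we need a classical property of the maximal function $M\theta(x)=\sup_{B\ni x}\av_B|\theta|$.

\begin{proposition}[Coifman--Rochberg, \cite{CR}]\label{prop:CR}
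If $\theta\neq0$ is continuous with compact support, then $\Vert\log M\theta\Vert_*\leq C$, where $C$ depends only on $d$.
\end{proposition}

\begin{theorem}\label{thm:sets}
Let $E\subset\X$. The following conditions are equivalent:
\begin{itemize}
\item[(i)] $E=E_K$ for some $K\in\KK_m(\X)$.
\item[(ii)] $E$ is a countable intersection of open sets and has Lebesgue measure zero.
\end{itemize}
\end{theorem}

\begin{proof}
Since $q_K$ is lower semicontinuous and locally integrable, (i) implies (ii). Assume (ii). By Theorem~\ref{thm:converse}, it suffices to find $q\in\V(\R^d)$ with $\{q=+\infty\}=E$. We may suppose that $E$ is not empty.

Let $G\neq\R^d$ be an open set containing $E$, and let $\eps>0$. We first construct $p\in\V(\R^d)$ such that
\begin{equation}\label{eq:p}
0\leq p\leq1,\qquad p=1\text{ on }E,\qquad p=0\text{ outside }G,\qquad\Vert p\Vert_*\leq C\eps .
\end{equation}
Set $\eps_k=2^{-k}\eps$ for $k\geq1$, and let $\delta_k>0$ be numbers to be chosen. The set $E$ is null for the Radon measure $d\nu=\dist(x,\R^d\setminus G)^{-d}dx$ on $G$. So it lies in an open subset of $G$ of $\nu$-measure less than $\delta_1$. Write this subset as a union of a sequence of closed cubes with disjoint interiors. Grouping the cubes into consecutive finite blocks, we cover $E$ by non-empty compact sets $O_k\subset G$ with $\nu(O_k)<\delta_k$. Choose $\theta_k\in C_c(G)$ with $0\leq\theta_k\leq1$, equal to $1$ on $O_k$, and with $\int\theta_k\,d\nu<\delta_k$.

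If a ball $B$ of radius $r$ meets $\R^d\setminus G$, then $\int_B\theta_k\leq(2r)^d\delta_k$. We can therefore choose $\delta_k$ so that $M\theta_k\leq e^{-1/\eps_k}$ outside $G$. Like $\theta_k$, the function $M\theta_k$ is uniformly continuous. Hence
$$b_k=(1+\eps_k\log M\theta_k)_+$$
is uniformly continuous, equals $1$ on $O_k$ and vanishes outside $G$. By Proposition~\ref{prop:CR}, $\Vert b_k\Vert_*\leq C\eps_k$.

The function $p=\min(1,\sum_kb_k)$ is lower semicontinuous. On each ball $B$ we have $p-\inf_Bp\leq\sum_k(b_k-\inf_Bb_k)$, and so
$$\lo(p,B)\leq\sum_k\lo(b_k,B).$$
The $k$-th term is at most $C\eps_k$, and it tends to $0$ with the radius, uniformly in the center. Thus $p\in\V(\R^d)$ and \eqref{eq:p} holds.

Now write $E=\bigcap_nG_n$ with decreasing open sets $G_n\neq\R^d$. Let $p_n$ satisfy \eqref{eq:p} with $G=G_n$ and $\eps=2^{-n}$, and set $q=\sum_np_n$. This function is lower semicontinuous and infinite on $E$. At any other point only finitely many terms are nonzero. In particular $\sum_n\inf_Bp_n\leq\inf_Bq<\infty$ for every ball $B$, and
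$$\av_Bq\leq\inf_Bq+\sum_n\lo(p_n,B).$$
Since $\lo(p_n,B)\leq C2^{-n}$ and $p_n\in\V(\R^d)$, we conclude that $q\in\V(\R^d)$.
\end{proof}

\begin{remark}
The Liouville numbers form a dense $G_\delta$ set of measure zero. There is thus a kernel on $\R$, with continuous derivatives $\partial_x^2K$ and $\partial_y^2K$, for which the derivative reproducing property fails at the Liouville numbers and nowhere else. On the other hand, for any $K\in\KK_m(\X)$, data points drawn from a density avoid $E_K$ with probability one, and the representer theorem applies to observations of derivatives of order $m$ at these points.
\end{remark}

We end with an explicit kernel, a positive semidefinite relative of the classical counterexample $xy\log\log\frac1{x^2+y^2}$. It shows that the power of $q_K$ in Theorem~\ref{thm:direct}(c) cannot be increased.

\begin{example}[Kernel with continuous pure derivatives and infinite cross derivative]
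Let $a(t)=1/\log\log(16t)$, and consider on $\R\times\R$ the mixture of rank-one kernels
$$K(x,y)=\int_1^{\infty}xe^{-tx^2}\,ye^{-ty^2}\,a(t)\,\frac{dt}t .$$
With $s=t(x^2+y^2)$, we have $|xy|e^{-s}\leq1/t$ and
$$\big|\partial_x^2\big(xye^{-s}\big)\big|=|4t^2x^3y-6txy|\,e^{-s}\leq(2s^2+3s)e^{-s}.$$
So the integral defining $K$ converges uniformly. In the integral for $\partial_x^2K$, the range $t>T$ contributes at most $5a(T)$, uniformly in $(x,y)$. Hence $K\in\KK_1(\R)$. However,
$$q_K(0)=\lim_{h\to0}\frac{K(h,h)}{h^2}=\int_1^\infty a(t)\,\frac{dt}t=+\infty ,$$
so some function of $\HS$ is not differentiable at $0$. For $0<|x|<\frac12$ and $T=1/(4x^2)$,
$$q_K(x)=\int_1^\infty(1-2tx^2)^2e^{-2tx^2}a(t)\,\frac{dt}t\geq c\,\frac{\log T}{\log\log(16T)} .$$
Therefore $\exp(q_K^{1+\eps})$ is not integrable near $0$, for any $\eps>0$.
\end{example}

\end{document}
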